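# Bilinear Port-Hamiltonian Models from Unstructured $\mathcal H_2$ Approximants: Storage Functions, Output Bounds, and the Cost in Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear port-Hamiltonian (pH) system is a bilinear system with quadratic output (BQO), but its $\mathcal H_2$ reduced models need not be pH. We show that few additional states restore the structure. Suppose that a BQO model of order $r$ approximates a bilinear pH system with $m$ ports to within $\varepsilon$ in an exponentially weighted $\mathcal H_2$ norm, and that both have the stability margin this norm requires. We construct a stable bilinear pH model of order $O(mr\log(1/\varepsilon))$ whose output error is $O(\varepsilon)$ for all time. The bound holds for inputs with prescribed limits on amplitude and energy, and for persistent inputs of small amplitude. For the first class of inputs, order $O(mr\log\log(1/\varepsilon))$ suffices if undamped modes are allowed. For that class we also treat the unweighted $\mathcal H_2$ norm, at the cost of further logarithms. The constants do not involve the full order. For stable models and persistent inputs, the growth $\log(1/\varepsilon)$ is optimal up to a factor $\log\log(1/\varepsilon)$. The upper bounds concern the output of the pH model, not its $\mathcal H_2$ error.

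**Key words.** $\mathcal H_2$ model reduction, bilinear systems, quadratic outputs, port-Hamiltonian systems, passivity

**MSC codes.** 93A15, 93B11, 93C10, 93D25

## 1. Introduction

We consider bilinear systems with quadratic outputs (BQO systems) that have as many outputs as inputs,

$$\dot x=Ax+\sum_{k=1}^m(b_k+N_kx)u_k,\quad x(0)=0,\qquad y_k=C_kx+x^TM_kx. \tag{1.1}$$

Here $x(t)\in\mathbb R^n$, the $b_k$ are the columns of $B$, the $C_k$ are the rows of $C$, and $M_k=M_k^T$. The system is *bilinear port-Hamiltonian* (pH) if

$$A=(J-R)Q,\qquad C=B^TQ,\qquad M_k=\tfrac12(N_k^TQ+QN_k), \tag{1.2}$$

with $J=-J^T$, $R\ge0$ and $Q\ge0$. It then obeys the power balance

$$\tfrac{d}{dt}\,\tfrac12x^TQx=u^Ty-x^TQRQx \tag{1.3}$$

for every state and input. A reduced model with this property remains passive in any interconnection.

Faßbender, Gugercin and Peters [5] defined an $\mathcal H_2$ norm for BQO systems, proved that it bounds the output, and proposed the reduction algorithm BQO-TSIA. Their related papers treat balanced truncation [4] and truncated norms [6]. The class (1.2) is a motivating example in [5], but the algorithm does not impose (1.2). This leads to the question studied here: *how many states does a pH model need to reach the output accuracy that the $\mathcal H_2$ norm certifies for the best unstructured model of order $r$?*

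For linear systems, a model that is close to a passive one in $\mathcal H_\infty$ becomes passive after a small feedthrough is added. It then has a quadratic storage function [9, 16]. For BQO systems this repair is unavailable. A quadratic storage function valid for all states and inputs forces the equations for $M_k$ in (1.2), and a feedthrough does not relax them.

Structure-preserving projections exist for linear [10, 11] and nonlinear [2, 8] pH systems, and lifted pH surrogates are studied in [12]. Closest to our approach is the work of Breiten and Unger [1]. They reduce a spectral factor of a linear passive system and recover the Hamiltonian from a Lyapunov equation. We know of no earlier comparison of bilinear pH models with the best unstructured ones.

We use the $\mathcal H_2$ norm $\|\cdot\|_\lambda$ of the system with $A$ replaced by $A+\frac\lambda2I$. This shifted system is assumed to be mean-square stable. Let $\mathcal S$ be bilinear pH, and let $\widehat{\mathcal S}$ be any BQO system of order $r$ with $\|\mathcal S-\widehat{\mathcal S}\|_\lambda\le\varepsilon$, where $\lambda>0$. The results are as follows, with a constant that depends on $\mathcal S$ suppressed inside the logarithms.

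- There is a stable bilinear pH model of order $O(mr\log(1/\varepsilon))$ with output error at most $8\varepsilon$, at all times and for all inputs with $\|u\|_{L^\infty}^2\le\lambda/32$ (Theorem 5.2(a)).
- For inputs with any prescribed limits on amplitude and energy, error $O(\varepsilon)$ is reached with the same order. If undamped modes are allowed, order $O(mr\log\log(1/\varepsilon))$ is enough (Theorem 5.2).
- For these finite-energy inputs, the unweighted norm of [5] can be used at the cost of further logarithms (Corollary 5.3).
- In the first statement, order $c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ can be necessary, already for $m=1$ and $r=3$ (Theorem 6.1).

The proof rests on a property of the norm in [5]. It controls the output error as a quadratic form on a whole linear space of states, and not only along trajectories. The full-order state can therefore be eliminated from (1.3) without losing the sum-of-squares form of the dissipation.

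Section 2 collects notation, and Section 3 treats the weighted norm. Section 4 constructs storage functions for $\widehat{\mathcal S}$, which Section 5 turns into a pH model. Section 6 proves the lower bound.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. A matrix is *stable* if its eigenvalues have negative real parts. For a vector $z$ we put $\bar z=[1,\,z^T]^T$. For a function $h$ of the state, $\dot h$ is its derivative along the state equation, regarded as a function of state and input.

A function of $(z,u)$ is a *square form* if it is a positive semidefinite quadratic form in the vector $(z,\,u\otimes\bar z)$. Sums of square forms are square forms. The property is also preserved when a linear function is substituted for $z$.

**Proposition 2.1.** *Let $H(x)=\frac12x^TQx$ with $Q>0$ be nonincreasing along $\dot x=Ax$. Let $y_k$ be the derivative of $H$ in the direction $b_k+N_kx$. Then the resulting system (1.1) is pH. If $A^TQ+QA<0$, then $R>0$.*

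*Proof.* Take $J$ and $-R$ to be the skew-symmetric and symmetric parts of $AQ^{-1}$. ∎

We use two classical inequalities for a polynomial $p$ of degree at most $s$; see [15]. Bernstein's inequality gives $|p'(0)|\le s\max_{[-1,1]}|p|$. Chebyshev's inequality gives, for $I=[c-h,c+h]$,

$$|p(\sigma)|\le\bigl(2|\sigma-c|/h\bigr)^s\max_I|p|,\qquad\sigma\in\mathbb R\setminus I. \tag{2.1}$$

We also need the telescoping identity

$$1-\sigma+2^{-L}\sigma^{2^L}=2^{-L}+\sum_{i=0}^{L-1}2^{-i-1}\bigl(1-\sigma^{2^i}\bigr)^2. \tag{2.2}$$

It is an instance of the proof of the arithmetic-geometric mean inequality by repeated squaring; compare [14].

## 3. Gramians and a weighted $\mathcal H_2$ norm

For $\lambda\ge0$ let

$$\mathcal L_\lambda(X)=AX+XA^T+\lambda X+\sum_kN_kXN_k^T.$$

We call (1.1) *$\lambda$-stable* if $\mathcal L_\lambda$ is stable. Equivalently, $\mathcal L_\lambda(X)<0$ for some $X>0$ [3]. For $\lambda=0$ this is mean-square stability, which implies that $A$ is stable. The standing assumptions of [5] imply $\lambda$-stability for all small $\lambda>0$.

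Suppose that $A$ and all $N_k$ are block triangular with the same pattern, and that the diagonal blocks are $\lambda$-stable. Then the system is $\lambda$-stable. Indeed, a block diagonal scaling makes the off-diagonal blocks arbitrarily small, and a block diagonal $X$ can then be used.

**Definition 3.1.** For a $\lambda$-stable system $\mathcal S$, let the Gramian $P\ge0$ solve $\mathcal L_\lambda(P)+BB^T=0$, and put

$$\|\mathcal S\|_\lambda^2=\operatorname{tr}(CPC^T)+\sum_k\operatorname{tr}(PM_kPM_k).$$

The difference $\mathcal S-\widehat{\mathcal S}$ is the BQO system with state $(x,\widehat x)$ and output $y-\widehat y$.

Thus $\|\cdot\|_0$ is the $\mathcal H_2$ norm of [5]. As shown there, it is the $L^2$ norm of the family of kernels $C\bar P_i$ and $\bar P_i^TM_k\bar P_j$, where

$$\bar P_1=e^{At_1}B,\qquad\bar P_i=e^{At_i}[N_1\bar P_{i-1},\dots,N_m\bar P_{i-1}].$$

The two factors of a quadratic kernel have independent time variables. For $\|\cdot\|_\lambda$, each $\bar P_i$ is multiplied by $e^{\lambda(t_1+\dots+t_i)/2}$. Hence $P$ and $\|\mathcal S\|_\lambda$ are nondecreasing in $\lambda$.

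**Lemma 3.2.** *Let $\mathcal S$ be $\lambda$-stable, and let $P=TT^T$ with $T$ of full column rank. Then the system restricts to the range of $T$. In the coordinates $x=Tz$ there are matrices $G$ and $E$, with $\|E\|_F=\|\mathcal S\|_\lambda$, such that for all $z$ and $u$*

$$\tfrac d{dt}\|z\|^2=-\lambda\|z\|^2+\|u\otimes\bar z\|^2-\|G^Tz-u\otimes\bar z\|^2, \tag{3.1}$$

$$u^Ty=(u\otimes\bar z)^TEz. \tag{3.2}$$

*Proof.* Let $Pv=0$. Testing the Lyapunov equation with $v$ on both sides gives $B^Tv=0$ and $PN_k^Tv=0$. Applying the equation to $v$ then gives $PA^Tv=0$. So the range of $P$ contains that of $B$ and is invariant under $A$ and all $N_k$.

Write the restricted state equation as $\dot z=Fz+G(u\otimes\bar z)$. The Lyapunov equation becomes $F+F^T+\lambda I+GG^T=0$, and completing the square gives (3.1). For (3.2), let $E$ consist of the stacked blocks $\left[\begin{smallmatrix}C_kT\\T^TM_kT\end{smallmatrix}\right]$. ∎

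For $\mu\ge0$ and $\alpha,\beta>0$ define the input class

$$\mathcal U_\mu(\alpha,\beta)=\Bigl\{u:\ \|u\|_{L^\infty}\le\alpha,\ \ \sup_{t\ge0}\int_0^te^{-\mu(t-t')}\|u(t')\|^2dt'\le\beta\Bigr\}.$$

For $\mu=0$ the second condition is $\|u\|_{L^2}^2\le\beta$. For $\mu>0$ it holds for these inputs and also whenever $\|u\|_{L^\infty}^2\le\mu\beta$. The next lemma is a weighted version of the output bounds in [5, 13].

**Lemma 3.3.** *In the setting of Lemma 3.2, let $\mu(1+\beta)\le\lambda$ and $u\in\mathcal U_\mu(\alpha,\beta)$. Then $\|\bar z(t)\|^2\le e^\beta$ and $\|y(t)\|\le e^\beta\|\mathcal S\|_\lambda$ for all $t\geq 0$.*

*Proof.* Let $\sigma(t)$ be the integral in the definition of $\mathcal U_\mu$, and put $Z=e^\sigma-1$. Since $\sigma e^\sigma\le(1+\sigma)Z$,

$$\dot Z=e^\sigma(\|u\|^2-\mu\sigma)\ge-\lambda Z+\|u\|^2(1+Z).$$

Comparison with (3.1) gives $\|z\|^2\le Z$. By (3.2), $\|y\|\le\|E\|_F\|\bar z\|\|z\|$. ∎

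## 4. Storage functions for unstructured reduced models

In this section and in Section 5.1, $\mathcal S$ is bilinear pH and $\widehat{\mathcal S}$ is a BQO system of order $r$. Both are $\lambda$-stable, and $\|\mathcal S-\widehat{\mathcal S}\|_\lambda\le\varepsilon$, with $\lambda,\varepsilon>0$.

### 4.1. Eliminating the full-order state

By Lemma 3.2 we may assume that $\widehat{\mathcal S}$ has Gramian $I$. This preserves its kernels and its $\lambda$-stability, and it does not raise the order.

Now apply Lemma 3.2 to $\mathcal S-\widehat{\mathcal S}$. The rows of $T$ belonging to $\widehat x$ are orthonormal. After an orthogonal change of coordinates we therefore have $z=(z_1,z_2)$ with $z_1=\widehat x$. The Hamiltonian $\frac12x^TQx$ becomes $z^TKz$, where $0\le K\le\frac12\rho(PQ)I$ and $P$ is the Gramian of $\mathcal S$.

For $\gamma>0$ define

$$H_\gamma(z)=z^TKz+\gamma\|z\|^2,\qquad h_\gamma(z_1)=\min_{z_2}H_\gamma(z_1,z_2).$$

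The minimum is attained at a point $z=Z_\gamma z_1$ that depends linearly on $z_1$. Put $g_\gamma(z_1)=\gamma\|Z_\gamma z_1\|^2$. A Schur complement of the Hamiltonian also underlies the effort-constraint method [11]. Here it is regularized by the Gramian of the error system.

**Lemma 4.1.** *If $\gamma\ge\varepsilon/\sqrt\lambda$, then*

$$u^T\widehat y+2\gamma\|u\|^2+\bigl(2\|u\|^2-\tfrac\lambda2\bigr)g_\gamma-\dot h_\gamma \tag{4.1}$$

*is a square form in $(z_1,u)$. For every $\gamma>0$ we have $0\le h_\gamma\le(\rho(PQ)+\gamma)\|z_1\|^2$ and*

$$\tfrac12g\le h_{2\gamma}-h_\gamma\le g\qquad\text{for both }g=g_\gamma\text{ and }g=g_{2\gamma}. \tag{4.2}$$

*Proof.* By (1.3), (3.1) and (3.2),

$$\begin{aligned}
u^T\widehat y+2\gamma\|u\otimes\bar z\|^2-\tfrac{\lambda\gamma}2\|z\|^2-\dot H_\gamma
={}&x^TQRQx+\gamma\|G^Tz-u\otimes\bar z\|^2\\
&+\Bigl[\gamma\|u\otimes\bar z\|^2+\tfrac{\lambda\gamma}2\|z\|^2-(u\otimes\bar z)^TEz\Bigr].
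\end{aligned}$$

The bracket is a square form because $\|E\|\le\varepsilon\le\gamma\sqrt{2\lambda}$. So the right side is a square form.

Substitute $z=Z_\gamma z_1$. At this point $\nabla_{z_2}H_\gamma=0$ and $\nabla_{z_1}H_\gamma=\nabla h_\gamma$. The equation for $z_1$ does not involve $z_2$, so $\dot H_\gamma=\dot h_\gamma$ there. This proves the first claim. The upper bound on $h_\gamma$ follows by taking $z_2=0$.

For (4.2), choose orthonormal coordinates for $z_2$ with $K_{22}=\operatorname{diag}(\sigma_i)$, and put $\pi_i=(K_{21}z_1)_i^2$. Then

$$g_\gamma=\gamma\|z_1\|^2+\sum_i\frac{\gamma\pi_i}{(\sigma_i+\gamma)^2},\qquad
h_{2\gamma}-h_\gamma=\gamma\|z_1\|^2+\sum_i\frac{\gamma\pi_i}{(\sigma_i+\gamma)(\sigma_i+2\gamma)}.$$

Since $\sigma_i\ge0$, comparing term by term gives (4.2). ∎

The term $2\gamma\|u\|^2$ in (4.1) is the power absorbed by a small resistor. The term $2\|u\|^2g_\gamma$ need not be small. By (4.2), however, $g_\gamma$ is comparable to the storage released when $\gamma$ is halved. We can therefore cover this term by lowering $\gamma$ as input energy arrives.

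### 4.2. Interpolating between storage functions

Fix an odd integer $d\ge3$. For $0\le j\le d$ put $\gamma_j=2^{d-j}\varepsilon/\sqrt\lambda$, and abbreviate $h_j=h_{\gamma_j}$ and $g_j=g_{\gamma_j}$. Let $\Delta_j=h_j-h_{j+1}$ for $0\le j<d$, and let $\Delta_{-1}=\Delta_d=0$. Define

$$h(\theta,z_1)=\sum_{j=0}^dp_j(\theta)h_j(z_1),\qquad p_j(\theta)=\binom dj\theta^j(1-\theta)^{d-j}.$$

This is a parameter-dependent quadratic function, as used in robust control [7]. We make the parameter a state, governed by

$$\dot\theta=-\mu(\theta-\tfrac12)+\chi(\theta)\|u\|^2. \tag{4.3}$$

Two cases are treated together:

$$\text{(a)}\quad\mu=\frac\lambda d,\quad\chi(\theta)=\frac4d;\qquad\qquad\text{(b)}\quad\mu=0,\quad\chi(\theta)=\frac{4(1+\theta)}d.$$

In both cases put

$$\begin{aligned}
a_j&=2\gamma_0+\chi(0)(d-j)\Delta_j+\chi(1)\,j\Delta_{j-1},\\
w_j&=u^T\widehat y+a_j\|u\|^2-\dot h_j+\tfrac\mu2\bigl[(d-j)\Delta_j-j\Delta_{j-1}\bigr].
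\end{aligned} \tag{4.4}$$

**Lemma 4.2.** *Each $w_j$ is a square form, and*

$$\dot h+\sum_jp_jw_j=u^T\widehat y+2\gamma_0\|u\|^2.$$

*Proof.* Subtracting (4.1) with $\gamma=\gamma_j$ from $w_j$ leaves

$$(a_j-2\gamma_j-2g_j)\|u\|^2+\Bigl(\tfrac\lambda2g_j+\tfrac\mu2\bigl[(d-j)\Delta_j-j\Delta_{j-1}\bigr]\Bigr).$$

We have $\chi(0),\chi(1)\ge4/d$. The lower bound in (4.2) therefore shows that $a_j-2\gamma_0-2g_j$ is a positive semidefinite quadratic form in $z_1$. The upper bound in (4.2) and $\mu d\le\lambda$ show the same for the second summand. Since $\gamma_0\ge\gamma_j$, the remainder is a square form.

Differentiating $h$ gives

$$-(1-\theta)\,\partial_\theta h=\sum_jp_j(d-j)\Delta_j,\qquad-\theta\,\partial_\theta h=\sum_jp_j\,j\Delta_{j-1}.$$

Equation (4.3) can be written as

$$\dot\theta=(1-\theta)\bigl(\tfrac\mu2+\chi(0)\|u\|^2\bigr)+\theta\bigl(-\tfrac\mu2+\chi(1)\|u\|^2\bigr).$$

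Combining these formulas with $\sum_jp_j=1$ gives the identity. ∎

### 4.3. Making the dissipation a sum of squares

The weights $p_j$ change sign outside $[0,1]$. We replace them by sums of squares that differ little from them on $[\frac12,\frac34]$. From now on, $c_d$ denotes positive constants that depend only on $d$.

**Lemma 4.3.** *Let $0<\eta\le1/16$. There are smooth functions $\omega_0,\dots,\omega_d$ and $\phi=[\phi_1,\dots,\phi_q]^T$ on $(-1,\infty)$, with $\phi_1=1$, that have the following properties.*

1. *The functions $p_j+\omega_j$ and $\mu(\theta-\frac12)\omega_j'$ are sums of squares of linear combinations of the $\phi_i$.*
2. *$|\omega_j|+|\omega_j'|\le\eta$ on $[\frac12,\frac34]$.*
3. *$\mu\sum_j\omega_j[(d-j)\Delta_j-j\Delta_{j-1}]=0$.*
4. *$-\mu(\theta-\frac12)\phi'=A_0\phi$ and $\chi\phi'=D_0\phi$ for constant matrices $A_0,D_0$ with zero first rows.*

*In case (a), $q\le c_d\log(1/\eta)$, $A_0=-\mu\operatorname{diag}(0,1,\dots,q-1)$, and $D_0$ is strictly lower triangular. In case (b), $q\le c_d\log\log(1/\eta)$ and $A_0=0$.*

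*Proof.* (a) For $L\ge d$, take $\omega_j=\binom dj(2\theta-1)^{2L}$ and $\phi_i=(\theta-\frac12)^{i-1}$ for $1\le i\le L+1$. Outside $[0,1]$ we have $\max\{1,|\theta|,|1-\theta|\}\le|2\theta-1|$. Hence $p_j+\omega_j\ge0$ on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $L$. Moreover, $(\theta-\frac12)\omega_j'=2L\omega_j$ is a square.

On $[\frac12,\frac34]$ we have $|\omega_j|+|\omega_j'|\le c_d2^{-L}$, which gives property 2 for some $L\le c_d\log(1/\eta)$. Property 3 follows from $(d-j)\binom dj=(j+1)\binom d{j+1}$. Property 4 follows by differentiation.

(b) Put $\sigma=1+\theta$, so that $1-\theta=2(1-\sigma/2)$ and $\theta=\sigma(1-1/\sigma)$. By (2.2), the functions

$$1-\theta+2^{1-L}(\sigma/2)^{2^L}\qquad\text{and}\qquad\theta+2^{-L}\sigma^{1-2^L} \tag{4.5}$$

are sums of squares of linear combinations of the powers $\sigma^\nu$ with

$$\nu\in\{0,\tfrac12\}\cup\{2^i,\ \tfrac12-2^i:\ 0\le i<L\}.$$

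Since $d$ is odd, $p_j$ is either $\theta$ or $1-\theta$ times the square of a polynomial of degree $(d-1)/2$. Define $p_j+\omega_j$ by replacing this linear factor with its counterpart in (4.5). Let $\phi$ list the powers $\sigma^{\nu+l}$ with $0\le l\le(d-1)/2$. Then $q\le(d+1)(L+1)$, and property 1 holds.

On $[\frac12,\frac34]$ both $\sigma/2$ and $1/\sigma$ are at most $7/8$. Hence $|\omega_j|+|\omega_j'|\le c_d(7/8)^{2^L}$ there, and some $L\le c_d\log\log(1/\eta)$ suffices. Property 3 holds because $\mu=0$. Each power of $\sigma$ is an eigenfunction of $\chi\,d/d\theta$, which gives property 4. ∎

Now define

$$\begin{aligned}
\widetilde h&=\sum_j(p_j+\omega_j)h_j,&\qquad
\widetilde w&=\sum_j(p_j+\omega_j)w_j+\mu(\theta-\tfrac12)\sum_j\omega_j'h_j,\\
\varphi&=1+\sum_j\omega_j,&
\psi&=2\gamma_0+\sum_j(\omega_ja_j+\chi\omega_j'h_j).
\end{aligned}$$

**Corollary 4.4.** *For all $\theta>-1$, $z_1$ and $u$,*

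$$\dot{\widetilde h}+\widetilde w=\varphi\,u^T\widehat y+\psi\|u\|^2. \tag{4.6}$$

*Moreover, there are constant matrices $\Lambda_0,\dots,\Lambda_m$ such that*

$$\widetilde w=\Bigl\|\Lambda_0\xi+\sum_ku_k\Lambda_k\xi\Bigr\|^2\qquad\text{for }\xi=\phi(\theta)\otimes\bar z_1, \tag{4.7}$$

*and $\Lambda_0$ acts only on the entries of $\xi$ that form $\phi(\theta)\otimes z_1$.*

*Proof.* Multiply the equation for $w_j$ in (4.4) by $\omega_j$, sum over $j$, and use property 3. Adding the result to the identity of Lemma 4.2 and using (4.3) gives (4.6). Formula (4.7) follows from property 1, because $w_j$ and $h_j$ are square forms. ∎

## 5. Port-Hamiltonian reduction

### 5.1. Realization and error bound

Equation (4.3) is quadratic in $u$, and (4.6) contains a feedthrough. Fast filters remove both features. For $\tau>0$ consider the bilinear equations

$$\dot f=A_0f+\sum_ku_kD_0f_k,\qquad\tau\dot f_k=-f_k+u_kf,\qquad f(0)=\phi(\tfrac12),\quad f_k(0)=0, \tag{5.1}$$

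with $f,f_k\in\mathbb R^q$. We compare them with

$$\tau\dot v=u-v,\qquad\dot\theta=-\mu(\theta-\tfrac12)+\chi(\theta)u^Tv,\qquad v(0)=0,\quad\theta(0)=\tfrac12. \tag{5.2}$$

The map $u\mapsto v$ has gain at most one in $L^\infty$ and in $L^2$.

**Lemma 5.1.** *Let $\beta=d/32$ and $\alpha>0$. For all sufficiently small $\tau$ and all $u\in\mathcal U_\mu(\alpha,\beta)$, we have $\theta(t)\in[\frac12,\frac34]$ and*

$$f=\phi(\theta)+O(\tau),\qquad f_k=v_k\phi(\theta)+O(\tau),$$

*uniformly in $t\ge0$ and in $u$.*

*Proof.* Let $\sigma(t)$ and $\iota(t)$ be the integrals of $u^Tv$ and $\|v\|^2$ over $[0,t]$ with weight $e^{-\mu(t-t')}$. Since $u^Tv=\|v\|^2+\frac\tau2\frac d{dt}\|v\|^2$, integration by parts and the Cauchy–Schwarz inequality give

$$(1-\mu\tau/2)\,\iota\le\sigma\le\sqrt{\beta\iota}.$$

Hence $0\le\sigma\le\beta/(1-\mu\tau/2)$ when $\mu\tau\le1$. In case (a), $\theta=\frac12+4\sigma/d\le\frac34$. In case (b), $1+\theta=\frac32e^{4\sigma/d}\le\frac32e^{1/8}<\frac74$.

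Put $r_0=f-\phi(\theta)$ and $r_k=f_k-v_kf$. These functions vanish at $t=0$ and satisfy

$$\tau\dot r_k=-r_k-\tau v_k\dot f,\qquad\dot r_0=(A_0+u^Tv\,D_0)r_0+\sum_{k=1}^mu_kD_0r_k.$$

Work on the maximal initial interval on which $\|r_0\|\le1$. There $f$, $f_k$ and $\dot f$ are bounded independently of $\tau$ and $u$. Thus $r_k=O(\tau)$ for $k\ge1$.

In case (a), the first entry of $r_0$ is zero. The other entries solve a triangular system with constant negative diagonal, bounded couplings and forcing $O(\tau)$. Hence $r_0=O(\tau)$.

In case (b), we also have $\|r_k\|_{L^2}=O(\tau)$ for $k\ge1$, so the forcing is $O(\tau)$ in $L^1$. Since $A_0=0$ and $\int|u^Tv|\le\beta$, Gronwall's inequality gives $r_0=O(\tau)$.

For small $\tau$, the interval is therefore all of $[0,\infty)$. ∎

We can now state the main result. Put

$$\kappa_\lambda=\|\mathcal S\|_\lambda+\sqrt\lambda\,\rho(PQ).$$

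**Theorem 5.2.** *Let $\lambda,\varepsilon>0$. Let $\mathcal S$ be a $\lambda$-stable bilinear pH system with $m$ ports. Let $\widehat{\mathcal S}$ be a $\lambda$-stable BQO system of order $r$ with $\|\mathcal S-\widehat{\mathcal S}\|_\lambda\le\varepsilon$. Fix $\alpha>0$ and an odd integer $d\ge3$, and put $\beta=d/32$ and $\Gamma=16+\kappa_\lambda/\varepsilon$.*

*In each of the following cases there is a bilinear pH system $\widetilde{\mathcal S}$ with $\widetilde Q>0$ such that*

$$\sup_{t\ge0}\|y(t)-\widetilde y(t)\|\le\varepsilon\Bigl(e^\beta+1+2^{d+2}\frac{\|u\|_{L^\infty}}{\sqrt\lambda}\Bigr). \tag{5.3}$$

*(a) The bound holds for all $u\in\mathcal U_{\lambda/d}(\alpha,\beta)$, and the order is at most $c_d\,mr\log\Gamma$. The model is mean-square stable and has $\widetilde R>0$.*

*(b) The bound holds for all $u\in\mathcal U_0(\alpha,\beta)$, and the order is at most $c_d\,mr\log\log\Gamma$. The matrix $\widetilde A$ may have a semisimple eigenvalue zero.*

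*Proof.* **Step 1: choice of $\eta$.** Since $\mu(1+\beta)\le\lambda$, Lemma 3.3 gives, for the inputs considered,

$$\|y-\widehat y\|\le e^\beta\varepsilon,\qquad\|z_1\|^2\le e^\beta,\qquad\|\widehat y\|\le e^\beta\Gamma\varepsilon.$$

By Lemma 4.1, the values of $h_j$ and $a_j$ are then at most $c_d\Gamma\varepsilon/\sqrt\lambda$. Apply Lemma 4.3 with $\eta=1/(c_d\Gamma)$, where $c_d\geq 1$ is sufficiently large. For $\theta\in[\frac12,\frac34]$ we obtain

$$|\varphi-1|\,\|\widehat y\|\le\varepsilon/2,\qquad|\psi|\le4\gamma_0=2^{d+2}\varepsilon/\sqrt\lambda. \tag{5.4}$$

**Step 2: the state equation.** We have $\dot{\bar z}_1=(\bar A+\sum_ku_k\bar N_k)\bar z_1$, where

$$\bar A=\begin{bmatrix}0&0\\0&\widehat A\end{bmatrix},\qquad\bar N_k=\begin{bmatrix}0&0\\\widehat b_k&\widehat N_k\end{bmatrix}.$$

With $f$ and $f_l$ from (5.1), the vectors $\xi=f\otimes\bar z_1$ and $\zeta_l=f_l\otimes\bar z_1$ satisfy

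$$\begin{aligned}
\dot\xi&=\mathbf A\xi+\sum_ku_k(\mathbf N_k\xi+\mathbf D\zeta_k),\\
\dot\zeta_l&=(\mathbf A_1-\tau^{-1}I)\zeta_l+\sum_ku_k\mathbf N_k\zeta_l+\tau^{-1}u_l\xi.
\end{aligned} \tag{5.5}$$

Here $\mathbf A_1=I\otimes\bar A$, $\mathbf A=A_0\otimes I+\mathbf A_1$, $\mathbf N_k=I\otimes\bar N_k$ and $\mathbf D=D_0\otimes I$.

The first entry of $\xi$ is constant, and $\mathbf A\xi(0)=0$. Let $\widetilde x$ be $(\xi-\xi(0),\zeta_1,\dots,\zeta_m)$ with that entry removed. Then $\widetilde x$ obeys a state equation of the form (1.1). Its order is less than $(m+1)(r+1)q$, so Lemma 4.3 gives the stated orders.

**Step 3: the Hamiltonian.** As in the spectral factor construction of [1], we integrate the intended dissipation along the free motion:

$$\mathcal E_\tau(\xi,\zeta)=\int_0^\infty\Bigl\|\Lambda_0e^{\mathbf At}\xi+e^{-t/\tau}\sum_{l=1}^m\Lambda_le^{\mathbf A_1t}\zeta_l\Bigr\|^2dt.$$

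By Corollary 4.4, $\Lambda_0$ acts only on entries that decay exponentially. So the integral is finite, and it is unchanged when $\xi(0)$ is subtracted from $\xi$. Thus $\mathcal E_\tau$ is a positive semidefinite quadratic form in $\widetilde x$ that does not increase when $u=0$.

Write $\mathcal E_0(\xi)=\mathcal E_\tau(\xi,0)$ and $\Lambda\zeta=\sum_{l=1}^m\Lambda_l\zeta_l$. As quadratic forms,

$$\mathcal E_\tau=\mathcal E_0(\xi)+2\tau\langle\Lambda_0\xi,\Lambda\zeta\rangle+\tfrac\tau2\|\Lambda\zeta\|^2+O(\tau^2).$$

Let $y^\tau_k$ be the derivative of $\mathcal E_\tau$ along the vector field that multiplies $u_k$ in (5.5). On bounded sets of states,

$$y_k^\tau=\nabla\mathcal E_0(\xi)^T(\mathbf N_k\xi+\mathbf D\zeta_k)+2\langle\Lambda_0\xi,\Lambda_k\xi\rangle+\langle\Lambda\zeta,\Lambda_k\xi\rangle+O(\tau). \tag{5.6}$$

**Step 4: the output.** Set $u=0$ in (4.6) and integrate over $[0,\infty)$. Along this motion $z_1\to0$, while $\theta$ stays between its initial value and $\frac12$. With (4.7) this gives

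$$\mathcal E_0(\phi(\theta)\otimes\bar z_1)=\widetilde h(\theta,z_1)\qquad\text{for all }\theta>-1\text{ and all }z_1.$$

Now compare the terms of degree one and two in $u$ in (4.6). At $\xi=\phi(\theta)\otimes\bar z_1$ we obtain

$$\begin{aligned}
\nabla\mathcal E_0(\xi)^T\mathbf N_k\xi+2\langle\Lambda_0\xi,\Lambda_k\xi\rangle&=\varphi\,\widehat y_k,\\
\delta_{kl}\nabla\mathcal E_0(\xi)^T\mathbf D\xi+\langle\Lambda_l\xi,\Lambda_k\xi\rangle&=\psi\,\delta_{kl}.
\end{aligned}$$

By Lemma 5.1 and Step 1, the trajectories of (5.5) are uniformly bounded. They satisfy $\xi=\phi(\theta)\otimes\bar z_1+O(\tau)$ and $\zeta_l=v_l\xi+O(\tau)$, with $\theta$ and $v$ from (5.2). Substitution in (5.6) yields

$$y^\tau=\varphi\,\widehat y+\psi\,v+O(\tau),$$

uniformly in $t$ and $u$. Fix $\tau$ so that the remainder is at most $\varepsilon/4$.

**Step 5: definiteness and stability.** The matrix $\widetilde A$ is stable in case (a). In case (b) it is the direct sum of a stable matrix and a zero matrix. Hence there is a positive definite quadratic form $\mathcal E_+$ that does not increase when $u=0$. In case (a) we choose it with negative definite derivative.

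Apply Proposition 2.1 to $\mathcal E_\tau+\delta\mathcal E_+$. The trajectories are uniformly bounded, so for small $\delta>0$ the resulting output $\widetilde y$ differs from $y^\tau$ by at most $\varepsilon/4$. Together with Step 1 and $\|v\|\le\|u\|_{L^\infty}$, this proves (5.3).

In case (a), order the variables in (5.1) as follows: the first entry of $f$, the first entries of the $f_k$, the second entry of $f$, and so on. The equation for $\widetilde x$ is then block triangular. Its diagonal blocks are $(\widehat A-\nu I,\widehat N_k)$ with $\nu\ge0$, and scalar blocks $(-\nu,0)$ with $\nu>0$. It is therefore mean-square stable. ∎

Take $d=3$ and $\alpha^2=\lambda/32$ in case (a). Then every input with $\|u\|_{L^\infty}^2\le\lambda/32$ is admissible, and

$$\sup_{t\ge0}\|y(t)-\widetilde y(t)\|\le\bigl(e^{3/32}+1+\sqrt{32}\bigr)\varepsilon<8\varepsilon. \tag{5.7}$$

The restrictions on the input concern accuracy only. The model $\widetilde{\mathcal S}$ satisfies (1.3) for all inputs.

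### 5.2. The unweighted $\mathcal H_2$ norm

The next result applies to every mean-square stable reduced model. This includes a global minimizer of the $\mathcal H_2$ error in [5], and no stability margin is required of it.

**Corollary 5.3.** *Let $\mathcal S$ be a $\lambda_0$-stable bilinear pH system with $\lambda_0>0$, and let $\kappa\ge\kappa_{\lambda_0}$. Let $\widehat{\mathcal S}$ be a mean-square stable BQO system of order $r$ with $\|\mathcal S-\widehat{\mathcal S}\|_{\mathcal H_2}\le\varepsilon$, where $\varepsilon>0$. Put $\ell=\lceil\log_2(16+\kappa/\varepsilon)\rceil$.*

*For all $\alpha,\beta>0$ there is a bilinear pH system of order at most $c\,mr\,\ell\log\ell$ such that*

$$\sup_{t\ge0}\|y(t)-\widetilde y(t)\|\le c\,\varepsilon\Bigl(1+\sqrt{\ell/\lambda_0}\,\|u\|_{L^\infty}\Bigr)\qquad\text{for all }u\in\mathcal U_0(\alpha,\beta).$$

*Here $c$ depends only on $\beta$. A mean-square stable pH system of order at most $c\,mr\,\ell^2$ achieves the same bound. If $\widehat{\mathcal S}$ is $\lambda_0$-stable with $\|\widehat{\mathcal S}\|_{\lambda_0}\le\kappa$, both orders can be divided by $\ell$.*

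*Proof.* Put $\nu=\lambda_0/3$ and $\lambda=\nu/\ell$. Let $Y$ be a sum of $\ell$ independent exponential random variables of rate $\nu$, and let $\varpi(t)=\Pr(Y>t)$. Then

$$\varpi(t)=\mathbf 1^Te^{\nu(Z-I)t}e_1,$$

where $Z$ is the $\ell\times\ell$ lower shift matrix and $\mathbf 1$ is the vector of ones. Markov's inequality gives

$$\varpi(t)e^{\lambda t/2}\le\bigl(1-\tfrac1{2\ell}\bigr)^{-\ell}\le2,\qquad(1-\varpi(t))e^{\lambda t/2}\le2^{-\ell}e^{(\nu+\lambda/2)t}\le2^{-\ell}e^{\lambda_0t/2}.$$

Let $\widehat{\mathcal S}'$ be the system of order $r\ell$ with matrices

$$I\otimes\widehat A+\nu(Z-I)\otimes I,\quad I\otimes\widehat N_k,\quad e_1\otimes\widehat B,\quad\mathbf 1^T\otimes\widehat C,\quad\mathbf 1\mathbf 1^T\otimes\widehat M_k.$$

It is $\lambda$-stable by block triangularity. Its kernels are those of $\widehat{\mathcal S}$, with each factor $\bar P_i$ multiplied by $\varpi(t_1+\dots+t_i)$.

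Let $\mathsf k$ and $\widehat{\mathsf k}$ be corresponding kernels of $\mathcal S$ and $\widehat{\mathcal S}$, and let $\Omega$ be the product of their one or two window factors. The new error kernel is $(1-\Omega)\mathsf k+\Omega(\mathsf k-\widehat{\mathsf k})$. The two estimates above therefore give

$$\|\mathcal S-\widehat{\mathcal S}'\|_\lambda\le2^{1-\ell}\|\mathcal S\|_{\lambda_0}+4\varepsilon\le6\varepsilon.$$

Apply Theorem 5.2 with the least odd $d\ge\max\{3,32\beta\}$. Since $\kappa_\lambda\le\kappa$, we have $\Gamma\le2^\ell$.

Under the additional assumption, Hölder's inequality for the kernels gives $\|\mathcal S-\widehat{\mathcal S}\|_\lambda\le\varepsilon(2\kappa/\varepsilon)^{1/(3\ell)}\le2\varepsilon$. The theorem then applies to $\widehat{\mathcal S}$ itself. ∎

### 5.3. The resulting procedure

**Algorithm 5.1** (pH model from an unstructured model).

1. Reduce the system with matrix $A+\frac\lambda2I$, for example by BQO-TSIA [5]. Check that the result is mean-square stable, compute its $\mathcal H_2$ error $\varepsilon$, and undo the shift.
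2. Compute the quadratic forms $h_0,\dots,h_d$.
3. Choose $\phi$ and $\omega_j$ as in Lemma 4.3, and factor $\widetilde w$ as in (4.7).
4. Assemble (5.5), and define the output from $\mathcal E_\tau+\delta\mathcal E_+$ with $\tau$ and $\delta$ sufficiently small.

**Remark 5.4.** The later arguments use only that the $w_j$ are square forms and that $0\le h_j\le(\rho(PQ)+\gamma_0)\|z_1\|^2$. These are linear matrix inequalities of size $O(mr)$. Given $\varepsilon$ and a bound on $\rho(PQ)$, step 2 can thus be carried out from $\widehat{\mathcal S}$ alone. Lemmas 4.1 and 4.2 guarantee feasibility.

## 6. A lower bound on the order

We now show that the order in (5.7) has to grow as $\varepsilon\to0$, almost at the rate given by Theorem 5.2(a).

**Theorem 6.1.** *Let $\lambda=\frac12$, let $s\ge1$ be an integer, and put $\varepsilon=2^{1-s}$. There are $\lambda$-stable single-port systems $\mathcal S$ and $\widehat{\mathcal S}$ with the following properties.*

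1. *$\mathcal S$ is bilinear pH with $\kappa_\lambda\le3$.*
2. *$\widehat{\mathcal S}$ has order three, and $\|\mathcal S-\widehat{\mathcal S}\|_\lambda\le\varepsilon$.*
3. *Every bilinear pH system of order $\widetilde r$ with stable $\widetilde A$ satisfies*

$$\sup_u\,\sup_{t\ge0}|y(t)-\widetilde y(t)|\ge\tfrac1{20}(2^{15}s)^{-2\widetilde r}-3\varepsilon,$$

*where $u$ ranges over the constant inputs with values in $I_1=[\frac1{20},\frac1{10}]$.*

*Proof.* **Step 1: the two systems.** By Bernstein's inequality, $p\mapsto p'(0)/s$ has norm at most one on the polynomials of degree at most $s$ on $[-1,1]$. The dual unit ball is the convex hull of the signed point evaluations. Hence

$$p'(0)/s=\sum_i\pi_i\,p(\sigma_i),\qquad\sum_i|\pi_i|\le1,$$

with finitely many $\sigma_i\in[-1,1]$.

Let $N_0$ be block diagonal with blocks $\frac{\sigma_i}2\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Let the vectors $a$ and $c$ have blocks $\sqrt{|\pi_i|}\,e_1$ and $\operatorname{sign}(\pi_i)\sqrt{|\pi_i|}\,e_2$. Then

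$$\|N_0\|\le\tfrac12,\qquad\|a\|,\|c\|\le1,\qquad c^TN_0^ja=\frac{\delta_{j1}}{2s}\quad(0\le j\le s). \tag{6.1}$$

Define $\mathcal S$ by

$$A=-I+\frac14\begin{bmatrix}0&c^T\\a&0\end{bmatrix},\qquad N=\begin{bmatrix}0&0\\0&N_0\end{bmatrix},\qquad B=C^T=e_1,\qquad M=0.$$

Since $A+A^T\le-\frac32I$ and $N=-N^T$, this system is pH with $Q=I$.

Define $\widehat{\mathcal S}$ by the same formulas with the two-dimensional data $N_0=\frac1{2s}e_2e_1^T$, $a=e_1$ and $c=e_2$. These data also satisfy (6.1).

For both systems, $\mathcal L_\lambda(I)\le-\frac34I$. So both are $\lambda$-stable, $P\le\frac43I$, and $\kappa_\lambda\le3$.

Expanding the exponentials shows that the $i$th kernel $C\bar P_i$ depends on the data only through the numbers $c^TN_0^ja$ with $j<i$. The first $s+1$ kernels of the two systems therefore agree. Since $\|e^{(A+\lambda I/2)t}\|\le e^{-t/2}$, the weighted $L^2$ norm of the $i$th kernel is at most $2^{1-i}$. Thus

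$$\|\mathcal S-\widehat{\mathcal S}\|_\lambda\le2\Bigl(\sum_{i\ge s+2}4^{1-i}\Bigr)^{1/2}\le\varepsilon.$$

**Step 2: steady states.** Let $\eta$ be the supremum in property 3, which we may assume finite, and put $\eta'=\eta+3\varepsilon$. Lemma 3.3 with $\beta=1$ and $\mu=\frac14$ gives $|\widehat y-\widetilde y|\le\eta'$ for constant $u\in I_1$. For these inputs $\widehat A+u\widehat N$ is stable, and solving for the equilibrium gives

$$\widehat y(t)\to\frac u{1-u/u_*},\qquad u_*=32s.$$

Put $F_u=\widetilde A+u\widetilde N$. The polynomial $\det(F_u\otimes I+I\otimes F_u)$ does not vanish at $u=0$. So for all but finitely many $u$, no eigenvalue of $F_u$ and no sum of two eigenvalues is zero.

For such $u\in I_1$, let $y_u$ be the output at the equilibrium $x_u=-uF_u^{-1}\widetilde B$. Then $\widetilde y(t)-y_u$ is a bounded exponential polynomial with nonzero exponents, so its time average is zero. It follows that

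$$\Bigl|y_u-\frac u{1-u/u_*}\Bigr|\le\eta'. \tag{6.2}$$

The power balance at $x_u$ reads $uy_u=x_u^T\widetilde Q\widetilde R\widetilde Qx_u$. By Cramer's rule, $y_u=u\,q_0(u)/q_1(u)$, where $q_1=(\det F_u)^2$ and $q_0$ is a polynomial of degree at most $2\widetilde r-2$. Both polynomials are nonnegative on all of $\mathbb R$, and $q_1\not\equiv0$.

**Step 3: extrapolation.** Let $q_2=q_1-(1-u/u_*)q_0$, which has degree at most $2\widetilde r$. By (6.2) and continuity, $|q_2|\le20\eta'q_1$ on $I_1$. On $I_2=[u_*,2u_*]$ we have $q_2\ge q_1$. Applying (2.1) first to $I_1$ and then to $I_2$ gives

$$\begin{aligned}
\max_{I_2}q_1\le\max_{I_2}|q_2|
&\le20\eta'(5120s)^{2\widetilde r}\max_{I_1}q_1\\
&\le20\eta'(6\cdot5120s)^{2\widetilde r}\max_{I_2}q_1.
\end{aligned}$$

Since $6\cdot5120<2^{15}$, the claim follows. ∎

The inputs in Theorem 6.1 satisfy $u^2\le\lambda/32$. For small $\varepsilon$, a stable pH model that attains (5.7), or even the error $\sqrt\varepsilon$, therefore needs order

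$$\widetilde r\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

with an absolute constant $c>0$. At any fixed order, the error is at least a power of $1/\log(1/\varepsilon)$. By Lemma 3.3, the same holds for the error $\|\mathcal S-\widetilde{\mathcal S}\|_\lambda$ of $\lambda$-stable pH models. Thus no constant increase of the order makes pH-constrained reduction quasi-optimal in this norm.

## 7. Conclusion

An unstructured approximant of a bilinear pH system in the weighted $\mathcal H_2$ norm carries a family of quadratic storage functions. From this family we built an exactly port-Hamiltonian bilinear model whose output error, on the input classes of Theorem 5.2, is proportional to the weighted $\mathcal H_2$ error of the approximant. The order grows by a factor $O(m\log(1/\varepsilon))$ for a stable model. For finite-energy inputs the factor is $O(m\log\log(1/\varepsilon))$ if undamped modes are accepted. For stable models and persistent inputs, the dependence on $\varepsilon$ is optimal up to a factor $\log\log(1/\varepsilon)$.

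The result has limits. We have not bounded the $\mathcal H_2$ error of the pH model itself. The construction uses fast modes whose time constant depends on the amplitude limit, and the constant in (5.3) grows exponentially with the energy limit, faster than the one in [5]. The method has not been tested numerically. It also remains open whether the factor $\log\log(1/\varepsilon)$ in Theorem 5.2(b) is needed, and whether the logarithm in part (a) has to multiply $r$.
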